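# A One-Step Proof of the Global Convergence Bound for Rank-1 Natural Policy Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural policy gradients become cheap when the Fisher information matrix is replaced by a damped rank-1 estimate, and Huo et al. (2026) give a global convergence bound for the resulting Sherman–Morrison update. However, their analysis combines a regret lemma, a stationarity bound and several error estimates, and the shortest route known so far uses gradient domination and Ekeland's variational principle. In this paper, we derive the bound from the performance difference identity and a first-order expansion. A step of size $t$ away from the optimal policy multiplies the suboptimality in excess of the approximation error by at least $1+t$, up to $O(t^2)$. This excess is bounded, so it cannot be positive. The proof is self-contained and covers every damping coefficient, step size, batch size and horizon.

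## 1 Introduction

Policy gradient methods (Sutton et al., 1999) optimize a non-concave objective, so a small gradient does not by itself certify a good policy. Global guarantees usually rest on three conditions: a bounded and Lipschitz score, a uniformly positive definite Fisher information matrix (FIM), and a bounded error when the advantage is fitted by the score (Liu et al., 2020). Under these conditions, Huo et al. (2026, Theorem 1) state that a rank-1 approximation of the natural policy gradient (NPG) is $\varepsilon$-optimal on average, up to the approximation error, after $\tilde O(\varepsilon^{-4})$ trajectories.

Naskar et al. (2026, Corollary 3.6) recently found that such conditions, imposed at every parameter, already place every policy in the class within the approximation error of the optimum. Their result implies the theorem of Huo et al., and it gives the shortest earlier proof that we know. It has two stages: the suboptimality is bounded by the gradient norm, and Ekeland's principle then supplies almost stationary points with almost minimal return.

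The aim of this paper is to reach the same conclusion with less. The pointwise bound belongs to Naskar et al., and what we add is its proof. Our contributions are as follows:

1. We prove the theorem of Huo et al. at full strength from a single one-step inequality. The argument needs no variational principle, no almost stationary points and no analysis of the iterates. It invokes no outside lemma.
2. We show on a two-state problem that any proof covering all damping coefficients must use the assumptions at parameters that the algorithm never visits.
3. As a complement, we give a short bound for damping $\lambda\ge 1/4$ that needs the Fisher and approximation conditions only at the iterates.

## 2 Related Work

Earlier proofs of bounds of this type follow one of three routes.

**Regret of the natural gradient.** Agarwal et al. (2021) analyze NPG by tracking the KL divergence from an optimal policy. Liu et al. (2020) extend this to general update directions and combine it with convergence to stationarity. Huo et al. (2026) follow this route, which requires estimates of the sampling error, the truncation error and the distance to the exact NPG direction. We use none of these estimates. The direction of our step is, however, the natural gradient of that same KL divergence.

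**Gradient domination.** Ding et al. (2022, Lemma 4.7) bound the suboptimality by the approximation error plus a multiple of $\|\nabla J\|$. Yuan et al. (2022) derive sample complexities from this inequality. Our inequality (7) is the calculation with which all of these works begin, stopped before norms are taken.

**Variational principle.** Naskar et al. (2026, Theorem 3.5) evaluate gradient domination at points given by the principle of Ekeland (1974). We instead take one explicit step from an arbitrary parameter and then take a supremum. The step is related to the familiar fact that a smooth function has a small gradient wherever its value is near the infimum (see the descent estimate in Nesterov, 2004). It uses the Lipschitz continuity of the score, which Huo et al. assume and which Naskar et al. do not need.

## 3 Preliminaries

**Markov decision process.** We fix state and action spaces $\mathcal S,\mathcal A$, a transition kernel $P$, rewards $|r(s,a)|\le R$, a discount $\gamma\in(0,1)$ and an initial distribution $\rho$. A policy $\pi$ has return and normalized visitation measure

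$$
J(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^t r(s_t,a_t),\qquad
\nu^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\pi\big((s_t,a_t)\in\cdot\,\big).
$$

We write $\pi^\star$ for an optimal policy and $\nu^\star$ for its visitation measure.

**Parameterized policies.** For $\theta\in\mathbb R^d$, the policy $\pi_\theta(a|s)$ is a positive density, differentiable in $\theta$, with score $\psi_\theta(s,a)=\nabla_\theta\log\pi_\theta(a|s)$. Its return, visitation measure and value function are $J(\theta)$, $\nu^\theta$ and $V^\theta$. Its advantage is

$$
A^\theta(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}V^\theta(s')-V^\theta(s).
$$

The advantage has mean zero under $\pi_\theta(\cdot|s)$. Moreover, $|J|,|V^\theta|\le R/(1-\gamma)$ and $|A^\theta|\le 2R/(1-\gamma)$.

**Fisher information and NPG.** The FIM is $F(\theta)=\mathbb E_{\nu^\theta}[\psi_\theta\psi_\theta^\top]$. The NPG direction $w_\theta$ (Kakade, 2001) minimizes $\mathbb E_{\nu^\theta}[(A^\theta-(1-\gamma)w^\top\psi_\theta)^2]$ over $w$. It therefore solves the normal equations

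$$
(1-\gamma)F(\theta)\,w_\theta=\mathbb E_{\nu^\theta}[A^\theta\psi_\theta].\tag{1}
$$

## 4 Rank-1 NPG

### 4.1 The Sherman–Morrison Update

At iteration $k$, let $g^k$ be the average of $N$ independent gradient estimates from trajectories of length $H$. Let $\ell^k$ be the score of one visited state–action pair. For damping $\lambda>0$ and step size $\eta$, the update of Huo et al. is

$$
\theta^{k+1}=\theta^k+\eta\big(\lambda I+\ell^k(\ell^k)^\top\big)^{-1}g^k
=\theta^k+\frac{\eta}{\lambda}\Big(g^k-\frac{(\ell^k)^\top g^k}{\lambda+\|\ell^k\|^2}\,\ell^k\Big).\tag{2}
$$

### 4.2 Convergence Analysis

We work under the four assumptions of Huo et al., listed in Appendix A.2. They bound the variance of the gradient estimate by $\sigma^2$, the FIM from below by $\mu_F I$, the score by $G$, its Lipschitz constant by $M$, and the approximation error by $\varepsilon_{\rm bias}$. The symbol $L_J$ denotes a Lipschitz constant of $\nabla J$, for which Huo et al. take $MR/(1-\gamma)^2+2G^2R/(1-\gamma)^3$.

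**Theorem 1.** *Under Assumptions 1–4, every $\theta\in\mathbb R^d$ satisfies*

$$
J(\pi^\star)-J(\theta)\le\frac{\sqrt{\varepsilon_{\rm bias}}}{1-\gamma}.\tag{3}
$$

*Consequently, for all $\lambda,\eta,\varepsilon>0$ and all $K,N,H\ge1$, the iterates of (2) satisfy*

$$
J(\pi^\star)-\frac1K\sum_{k=0}^{K-1}\mathbb E[J(\theta^k)]\le\frac{\sqrt{\varepsilon_{\rm bias}}}{1-\gamma}+\varepsilon.\tag{4}
$$

*In particular, (4) holds for $\eta=\frac1{4L_J}$, $K=O\big(\frac1{(1-\gamma)^2\varepsilon^2}\big)$, $N=O\big(\frac{\sigma^2}{\varepsilon^2}\big)$ and $H=O\big(\log\frac1{(1-\gamma)\varepsilon}\big)$, with $KN=O\big(\frac{\sigma^2}{(1-\gamma)^2\varepsilon^4}\big)$ trajectories in total.*

The last sentence is the theorem of Huo et al. The proof is in Appendix A.3–A.4. It considers the amount $\Delta(\theta)$ by which the left side of (3) exceeds the right side. For each $\theta$ it exhibits a vector $v$, of uniformly bounded length, such that

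$$
\Delta(\theta-tv)\ge(1+t)\Delta(\theta)-Ct^2 .
$$

Taking suprema gives $\sup\Delta\le Ct$ for all small $t>0$.

As Naskar et al. point out, (3) means that a bound of the form (4) certifies no progress over the initial policy. This is a property of the assumptions, whichever proof is used.

### 4.3 A Toy Problem

One may ask for a proof that uses Assumptions 2 and 4 only along the run of the algorithm. For unrestricted damping, no such proof exists.

Take two states and two actions $a=\pm1$, with $\gamma=1/2$. The process starts in state $0$, earns reward $a$, and moves to state $1$, which is absorbing and pays nothing. For $0<\beta\le1/2$ and $\theta\in\mathbb R$, let

$$
\pi_\theta(a|0)=\frac{1+a\beta\sin\theta}{2},\qquad \pi_\theta(a|1)=\frac12 .
$$

**Proposition 1.** *There are $\beta$ and $\lambda>0$ such that the following hold for update (2) with $\theta^0=0$, $\eta=1/(4L_J)$ and any $N,H\ge1$. Assumptions 1 and 3 hold everywhere. Assumptions 2 and 4 hold at every iterate, with $\varepsilon_{\rm bias}=0$. Yet $J(\pi^\star)-J(\theta^k)=1$ for all $k$.*

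The derivation is in Appendix A.5. In this example $\nabla J^H(\theta^k)=\beta$ for all $k$. Hence the stationarity bound used by Huo et al. (their Lemma 1, a result about unpreconditioned updates) does not carry over to (2) for every $\lambda$. Our proof of Theorem 1 does not use it. Appendix A.6 shows that assumptions at the iterates do suffice when $\lambda\ge1/4$.

## 5 Conclusion

We proved the global convergence bound for the Sherman–Morrison update using one identity, its first-order expansion and a supremum. The proof holds for all choices of the algorithm's parameters. It also explains this generality: if some policy violated the bound, moving away from the optimal policy would drive a bounded return to $-\infty$.

## A Appendix

### A.1 Notations

The excess suboptimality is

$$
\Delta(\theta)=J(\pi^\star)-J(\theta)-\frac{\sqrt{\varepsilon_{\rm bias}}}{1-\gamma}\ \le\ \frac{2R}{1-\gamma}.
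$$

We write $J^H$ for the return truncated after $H$ steps. Its gradient is estimated from one trajectory by

$$
g(\tau^H|\theta)=\sum_{t<H}\psi_\theta(s_t,a_t)\sum_{t\le j<H}\gamma^j r(s_j,a_j).
$$

### A.2 Assumptions

The numbering is that of Huo et al. Each condition is imposed at all parameters in $\mathbb R^d$, as in their Remark 1 and in Liu et al. (2020, Assumptions 2.1, 4.1, 4.2 and 4.4), where the conditions originate.

**Assumption 1.** The estimate $g(\tau^H|\theta)$ has mean $\nabla J^H(\theta)$, and $\mathbb E\|g(\tau^H|\theta)-\nabla J^H(\theta)\|^2\le\sigma^2$.

**Assumption 2.** $F(\theta)\succeq\mu_F I$, where $\mu_F>0$.

**Assumption 3.** At every $(s,a)$, we have $\|\psi_\theta\|\le G$ and $\|\psi_{\theta}-\psi_{\theta'}\|\le M\|\theta-\theta'\|$.

**Assumption 4.** $\mathbb E_{\nu^\star}\big[(A^\theta-(1-\gamma)w_\theta^\top\psi_\theta)^2\big]\le\varepsilon_{\rm bias}$.

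In Theorem 1, Assumption 1 serves only to define $\sigma$.

### A.3 Helper Lemmas

Both lemmas are classical. The first is the performance difference identity of Kakade and Langford (2002). The second is the policy gradient theorem of Sutton et al. (1999), with its remainder. We include the proofs so that nothing is left to a citation.

**Lemma 1.** *For every initial distribution, policy $\pi$ and parameter $\theta$,*

$$
(1-\gamma)\big(J(\pi)-J(\theta)\big)=\mathbb E_{\nu^\pi}[A^\theta].\tag{5}
$$

*Proof.* Along a trajectory of $\pi$, the quantity $r(s_t,a_t)+\gamma V^\theta(s_{t+1})-V^\theta(s_t)$ has the same mean as $A^\theta(s_t,a_t)$. Multiply by $\gamma^t$ and sum over $t$. The rewards give $J(\pi)$, and the bounded value terms telescope to $-\mathbb E V^\theta(s_0)=-J(\theta)$. ∎

**Lemma 2.** *Under Assumption 3, there is a constant $c=c(G,M,R,\gamma)$ such that, for all $\theta$ and all $\|h\|\le1$,*

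$$
\big|J(\theta+h)-J(\theta)-h^\top F(\theta)w_\theta\big|\le c\|h\|^2 .
$$

*Proof.* All implied constants depend only on $G,M,R,\gamma$. Put $\theta'=\theta+h$ and $q=\pi_{\theta'}/\pi_\theta$. The mean value theorem gives $|\log q|\le G\|h\|$ and $|\log q-h^\top\psi_\theta|\le M\|h\|^2$. Hence $q-1=h^\top\psi_\theta+O(\|h\|^2)$.

Since $A^{\theta'}$ has mean zero under $\pi_{\theta'}(\cdot|s)$, we have $\mathbb E_{\nu^\theta}[qA^{\theta'}]=0$. Applying (5) to the policy $\pi_\theta$ and the parameter $\theta'$ therefore yields

$$
(1-\gamma)\big(J(\theta')-J(\theta)\big)=\mathbb E_{\nu^\theta}\big[(q-1)A^{\theta'}\big].\tag{6}
$$

The right side is $O(\|h\|)$ for every initial distribution. Starting from a single state shows that $V^{\theta'}-V^\theta=O(\|h\|)$ uniformly, and so $A^{\theta'}=A^\theta+O(\|h\|)$. The right side of (6) is thus $h^\top\mathbb E_{\nu^\theta}[A^\theta\psi_\theta]+O(\|h\|^2)$, and (1) completes the proof. ∎

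### A.4 Global Convergence of the Rank-1 Update

*Proof of Theorem 1.* Given $\theta$, set $v=F(\theta)^{-1}\mathbb E_{\nu^\star}[\psi_\theta]$. Assumptions 2 and 3 give $\|v\|\le G/\mu_F$.

By Assumption 4 and Jensen's inequality, $\mathbb E_{\nu^\star}[A^\theta-(1-\gamma)w_\theta^\top\psi_\theta]\le\sqrt{\varepsilon_{\rm bias}}$. By (5) with $\pi=\pi^\star$, this says that

$$
\Delta(\theta)\le\mathbb E_{\nu^\star}[\psi_\theta]^\top w_\theta=v^\top F(\theta)w_\theta .\tag{7}
$$

Let $0<t\le\mu_F/G$ and $C=cG^2/\mu_F^2$. Lemma 2 with $h=-tv$, followed by (7), gives

$$
\Delta(\theta-tv)\ \ge\ \Delta(\theta)+t\,v^\top F(\theta)w_\theta-Ct^2\ \ge\ (1+t)\Delta(\theta)-Ct^2 .\tag{8}
$$

The number $S=\sup_\theta\Delta(\theta)$ is finite, and (8) gives $S\ge(1+t)S-Ct^2$. Thus $S\le Ct$ for all small $t>0$, so $S\le0$. This is (3). Applying (3) to each iterate, averaging and taking expectations gives (4). ∎

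The proof of Theorem 1 ends here. The remaining subsections concern the case in which the assumptions hold only at the iterates.

### A.5 Derivation of the Toy Problem

*Proof of Proposition 1.* We have $R=1$, $J(\pi^\star)=1$ and $J(\theta)=J^H(\theta)=\beta\sin\theta$. The score vanishes in state $1$. In state $0$,

$$
\psi_\theta(0,a)=\frac{a\beta\cos\theta}{1+a\beta\sin\theta},\qquad
\partial_\theta\psi_\theta(0,a)=-\frac{a\beta\sin\theta+\beta^2}{(1+a\beta\sin\theta)^2}.
$$

Assumption 3 therefore holds with $G=2\beta$ and $M=6\beta$. The estimate $g(\tau^H|\theta)=a_0\psi_\theta(0,a_0)$ is unbiased and bounded by $2\beta$, so Assumption 1 holds as well.

These constants give $L_J=24\beta+64\beta^2$. By continuity, some $\beta\in(0,1/2)$ satisfies $16\pi\beta L_J=1$, which means $\eta=4\pi\beta$. Fix this $\beta$ and let $\lambda=\beta^2$.

Suppose that $\theta^k\in2\pi\mathbb Z$. In state $0$ the score is $a\beta$ and the advantage is $a$, while both vanish in state $1$. Hence $F(\theta^k)=\beta^2/2$, and the score fits the advantage exactly at every state–action pair. So Assumptions 2 and 4 hold at $\theta^k$, with $\mu_F=\beta^2/2$ and $\varepsilon_{\rm bias}=0$.

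Every trajectory gives the estimate $\beta$, and $(\ell^k)^2\in\{0,\beta^2\}$. Therefore

$$
\theta^{k+1}-\theta^k=\frac{\eta\beta}{\lambda+(\ell^k)^2}\in\{4\pi,\,2\pi\}.
$$

By induction, every iterate lies in $2\pi\mathbb Z$, where $J=0$. ∎

### A.6 Assumptions at the Iterates Only

The next bound combines the usual ascent argument (Ghadimi and Lan, 2013) with gradient domination (Ding et al., 2022). It allows any dependence between $\ell^k$ and $g^k$.

**Proposition 2.** *Let Assumptions 1 and 3 hold, and let $\nabla J$ be $L_J$-Lipschitz. Suppose that Assumptions 2 and 4 hold almost surely at the iterates of (2), where $\eta=1/(4L_J)$ and $\lambda\ge1/4$. Put $\xi^2=\sigma^2/N+\big(GR\sum_{t\ge H}(t+1)\gamma^t\big)^2$. Then*

$$
\frac1K\sum_{k<K}\mathbb E[\Delta(\theta^k)]\le\frac G{\mu_F}\sqrt{(\lambda+G^2)\Big(\frac{16L_JR}{(1-\gamma)K}+\frac{\xi^2}{\lambda}\Big)} .
$$

*With the other constants fixed, (4) follows for $K=O(\varepsilon^{-2})$, $N=O(\sigma^2\varepsilon^{-2})$ and $H=O(\log(1/\varepsilon))$.*

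*Proof.* Write $p^k=\nabla J(\theta^k)$. The gradient of $\mathbb E\,r(s_t,a_t)$ is $\mathbb E[r(s_t,a_t)\sum_{i\le t}\psi_\theta(s_i,a_i)]$, whose norm is at most $(t+1)GR$. Together with Assumption 1, this gives $\mathbb E\|g^k-p^k\|^2\le\xi^2$.

The matrix $B=(\lambda I+\ell^k(\ell^k)^\top)^{-1}$ has its eigenvalues in $[(\lambda+G^2)^{-1},\lambda^{-1}]$. Write $\|x\|_B^2=x^\top Bx$. Since $\eta L_J\le\lambda$, we have $\eta L_J\|Bg^k\|^2\le\|g^k\|_B^2$. Smoothness then gives, on every sample path,

$$
J(\theta^{k+1})-J(\theta^k)\ \ge\ \eta\,(p^k)^\top Bg^k-\frac\eta2\|g^k\|_B^2
\ =\ \frac\eta2\big(\|p^k\|_B^2-\|g^k-p^k\|_B^2\big).
$$

Summing over $k$, taking expectations and using $|J|\le R/(1-\gamma)$, we obtain

$$
\frac1K\sum_{k<K}\mathbb E\|p^k\|^2\le(\lambda+G^2)\Big(\frac{16L_JR}{(1-\gamma)K}+\frac{\xi^2}\lambda\Big).
$$

Lemma 2 shows that $\nabla J(\theta)=F(\theta)w_\theta$. Inequality (7) uses Assumptions 2 and 4 only at the point where it is applied, so $\Delta(\theta^k)\le(G/\mu_F)\|p^k\|$. Jensen's inequality finishes the proof. ∎
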